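# A Critical Temperature for Posterior Point Processes with Application to Counting Overlapping Discs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic annealing for object recognition raises the posterior density to the power $1/H$ and lets the temperature $H$ fall to zero. We ask how far $H$ may be lowered when the image is fine. The scene is a fixed set of unit discs in general position, observed with independent noise on a randomly shifted square lattice of mesh $1/N$. The prior is a Strauss process with $0<\gamma<1$. For every $H>2/3$ the number of discs has a limit distribution as $N\to\infty$, which we identify. If the true silhouette contains a disc of radius greater than 2, the value $2/3$ is sharp: for $H<2/3$ the number of discs is of exact order $(2-3H)\log N$, and for every posterior mode it is of exact order $\log N$. The threshold is the same for all noise models with positive densities and finite, non-zero Kullback-Leibler divergence. If the true discs are disjoint, there is no transition at any positive temperature.

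*AMS Mathematics Subject Classification:* 60D05, 60G55, 62F15, 62H35.

*Keywords & Phrases:* fractional moments, lattice points, maximum a posteriori estimation, object recognition, phase transition, stochastic annealing, Strauss process, tempered posterior.

## Introduction

In [12], Van Lieshout constructed spatial birth-and-death processes whose equilibrium densities are the powers $1/H$ of the posterior density in the object recognition model of [2]. She gave conditions under which slow cooling, $H\searrow0$, produces a maximum a posteriori (MAP) configuration. Further annealing algorithms with the same target appear in [6, 17]. The example in [12], a scene of equal discs with a Strauss prior, was nevertheless reconstructed at $H=1$. This raises the question whether further cooling improves the answer.

The present paper settles the question for the number of objects in that model, in the limit of fine resolution, for scenes in general position that contain a thick clump of discs. Above $H=2/3$ the reconstruction converges to the best that can be hoped for: each visible disc is found exactly once, and the hidden discs follow the tempered prior conditioned on the true silhouette (Theorem 9, which needs no clump). Below $H=2/3$, and for the MAP estimator itself, the number of discs tends to infinity, and we find its order of growth (Theorem 13). The reason is that three discs can enclose a hole of a few pixels, and such holes can be placed where the noise happens to resemble background.

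Existing asymptotic theory for noisy images concerns the accuracy of the recovered region [10, 11], and the contraction theory for fractional posteriors in [4] concerns $H>1$. In our setting the region is recovered accurately at every temperature, so results of that kind do not detect the transition. Rue and Syversveen [14] proposed a loss-based alternative to the MAP estimator for object recognition. For change points it is known that a penalty growing logarithmically with the sample size prevents overfitting [19]. We know of no earlier result that locates a critical temperature for an object process.

Several ideas are borrowed. The size of the most misleading patch of noise is given by the Erdős-Rényi law [7] (see [1] for images), and its competition with entropy is that of the random energy model [5]. Sums of fractional powers of prior masses were used by Walker [18]. The main work is to bound such a sum over all arrangements of holes, which may be long and thin and may share discs. For this we combine a geometric lemma with an inequality of Loomis-Whitney type [13] and an iteration modelled on the container method [3, 15].

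Section 1 describes the model, and section 2 reduces the problem to nearly correct silhouettes. The geometry of holes is the subject of section 3 and leads to a moment bound in section 4. Sections 5 and 6 treat temperatures above and below $2/3$. Section 7 contains an example and some remarks.

## 1 Preliminaries

This section fixes the model, which is assumed throughout. It is that of the example in [12], with continuous disc centres and a general noise law.

### 1.1 Notation

Object space $U$ is a closed square in $\mathbb R^2$. Write $B(t,r)$ for the closed disc with centre $t$ and radius $r$. A point $u\in U$ represents the object $R(u)=B(u,1)$. A configuration $\mathbf x$ is a finite subset of $U$, with $n(\mathbf x)$ points and silhouette $S(\mathbf x)=\bigcup_{u\in\mathbf x}R(u)$. The set $\Omega$ of configurations carries the measure $\mu$ given by $1/m!$ times Lebesgue measure on $U^m$, $m\ge0$. Up to a constant, $\mu$ is the law of a Poisson process.

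The true scene $\mathbf x^*$ is a fixed non-empty configuration in the interior of $U$. It is in *general position*: no two of its circles are tangent and no three have a common point. Put $S^*=S(\mathbf x^*)$ and let $V=\mathbb R^2\setminus S^*$ be the background.

Image space $T$ consists of the points of $N^{-1}(\mathbb Z^2+\omega)$ within distance 2 of $U$, where $\omega$ is uniform on $[0,1)^2$. Elements of $N^{-1}\mathbb Z^2$ are called *lattice vectors*. We use the abbreviations

$$L=\log N,\qquad K=\lceil L^4\rceil,\qquad \epsilon=L^3/N,\qquad r=L^{12}/N^2 .$$

Cardinality is denoted by $\#$ and Lebesgue measure by $|\cdot|$. Positive constants $c,C$ depend only on the model, and $D$ may also depend on the exponent $\theta$ of section 4. All may change from line to line. We always take $N$ large, and 'with high probability' means with probability tending to 1 as $N\to\infty$.

### 1.2 Noise model and prior

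Given $\omega$, the pixel values $y_t$ are independent, with density $g_1$ for $t\in S^*$ and $g_0$ for $t\in V$. The densities are known and strictly positive, and

$$0<\kappa:=\int g_0\log(g_0/g_1)<\infty .$$

The likelihood $f(\mathbf y\mid\mathbf x)$ is defined in the same way from $S(\mathbf x)$.

The prior has unnormalized density $p(\mathbf x)=\beta^{n(\mathbf x)}\gamma^{\mathrm{ov}(\mathbf x)}$, where $\beta>0$, $0<\gamma<1$ and $\mathrm{ov}(\mathbf x)$ counts intersecting pairs of discs. If $U$ is partitioned into $J$ sets of diameter at most 2, then $\mathrm{ov}(\mathbf x)\ge n(\mathbf x)^2/(2J)-n(\mathbf x)/2$. Hence

$$-C\,n(\mathbf x)^2\le\log p(\mathbf x)\le C-c\,n(\mathbf x)^2. \tag{1}$$

### 1.3 Modified posterior distributions

Let $E(\mathbf x)=T\cap(S(\mathbf x)\triangle S^*)$ be the set of misclassified pixels. For $E\subseteq T$ put

$$\Lambda_E=\sum_{t\in E\cap S^*}\log\frac{g_0(y_t)}{g_1(y_t)}+\sum_{t\in E\cap V}\log\frac{g_1(y_t)}{g_0(y_t)} .$$

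Then $\mathbb E\,e^{\Lambda_E}=1$, and $\Lambda(\mathbf x):=\Lambda_{E(\mathbf x)}$ equals $\log\{f(\mathbf y\mid\mathbf x)/f(\mathbf y\mid\mathbf x^*)\}$. The posterior at temperature $H>0$ is

$$P_H(A)=\frac{Z_H(A)}{Z_H(\Omega)},\qquad Z_H(A)=\int_A\{p(\mathbf x)e^{\Lambda(\mathbf x)}\}^{1/H}\mu(d\mathbf x).$$

A MAP solution is a maximizer of $\log p+\Lambda$. One exists, since this function takes finitely many values above any given level.

An arrangement of $k$ circles has at most $4(k+1)^2$ vertices, edges and faces. Therefore, for any set $T'$ of $k$ pixels,

$$\#\{E(\mathbf x)\cap T' : n(\mathbf x)=m\}\le\{4(k+1)^2\}^m. \tag{2}$$

### 1.4 Visible and hidden objects

A true disc is *visible* if it meets $\partial S^*$, and *hidden* otherwise. Let $\mathbf a=\{a_1,\dots,a_v\}$ be the visible centres and $\mathbf z^*$ the hidden ones, and put $Q=S^*\setminus S(\mathbf a)$. Define

$$\rho(\mathbf z)=\sup_{t\in Q}\operatorname{dist}(t,\mathbf z),\qquad \sigma(\mathbf z)=\min_{u\in\mathbf z}\operatorname{dist}(u,V),$$

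with $\rho=0$ if $Q$ is empty and $\sigma(\emptyset)=\infty$. Thus $S(\mathbf a\cup\mathbf z)=S^*$ if and only if $\rho(\mathbf z)\le1\le\sigma(\mathbf z)$.

**Lemma 1** *The following hold for all small $\delta>0$.*

*(i) If $\mathbf b\subseteq\mathbf x^*$ and $\operatorname{dist}(t,\mathbf b)\ge1-\delta$, there is $t'$ with $|t'-t|\le C\delta$ and $\operatorname{dist}(t',\mathbf b)\ge1+\delta$.*

*(ii) Each visible circle has a closed arc of positive length that meets no other true disc.*

*(iii) $\overline Q$ lies in the interior of $S^*$, and $\rho(\mathbf z^*)<1<\sigma(\mathbf z^*)$.*

*(iv) The set $\{u:|\operatorname{dist}(u,V)-1|\le\delta\}$ has area at most $C\delta$.*

**Proof:** (i) By compactness at most two true circles pass close to $t$, and if there are two, their outward normals are bounded away from being opposite. Move $t$ along the sum of the normals.

(ii) A point of $\partial S^*$ lies in no open true disc, and it lies either on one circle or on two that cross.

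(iii) The hidden discs lie in the interior of $S^*$ and cover $\overline Q$. A point of $\overline Q$ lies in no open visible disc. If it lay in no open hidden disc either, it would belong to $\overline V$ by (i), which is impossible.

(iv) Consider a point of $\overline V$ nearest to $u$. If it is a crossing of two true circles, $u$ lies in one of finitely many annuli of width $2\delta$. Otherwise $u$ lies on an inward normal of a true circle, and so within $\delta$ of its centre. □

## 2 Reduction to nearly correct silhouettes

Here we show that only configurations in

$$G=\{\mathbf x : n(\mathbf x)\le L^2,\ \#E(\mathbf x)\le K\}$$

matter, and that they locate the visible discs. Note that $G$ depends on $\omega$ but not on the noise.

### 2.1 A bound on the likelihood

**Lemma 2** *With high probability, $\Lambda(\mathbf x)\le C(n(\mathbf x)+1)L-c\,\#E(\mathbf x)$ for all $\mathbf x\in\Omega$.*

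**Proof:** We have $\mathbb E\,e^{\Lambda_E/2}=b^{\#E}$ with $b=\int\sqrt{g_0g_1}<1$. By Markov's inequality, $e^{\Lambda_E/2}$ exceeds $N^{6(m+1)}b^{\#E}$ with probability at most $N^{-6(m+1)}$. By (2), configurations of $m$ discs produce at most $(CN^4)^m$ sets $E$. Sum over these sets and over $m$. □

Together with (1) this gives $\log p+\Lambda\le-cL^4$ outside $G$. So with high probability, for all $H>0$,

$$Z_H(\Omega\setminus G)\le C\exp(-cL^4/H). \tag{3}$$

### 2.2 Locating the visible objects

Put $B_i=B(a_i,r)$, and let $T_0$ be the set of pixels within distance $r$ of a visible circle.

**Lemma 3** *With high probability $\omega$ is such that*

*(i) no pixel lies within $N^{-2}L^{-1}$ of a visible circle;*

*(ii) $\#T_0\le L^{13}$;*

*(iii) every $\mathbf x\in G$ has a point in each $B_i$.*

**Proof:** The expected numbers of pixels in (i) and (ii) are $O(1/L)$ and $O(L^{12})$, so Markov's inequality applies.

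For (iii), divide the arc of Lemma 1(ii) about $a_i$ into $5\lceil L^2\rceil$ equal pieces. Along each piece take the inner and the outer annular strip of width $w=L^7/N^2$. Inner strips lie in $S^*$ and outer strips in $V$. By Lemma 14 in the Appendix, with high probability each strip contains more than $K$ pixels.

Let $\mathbf x\in G$. For each piece, some $u\in\mathbf x$ covers a pixel of the inner strip, and this $u$ fails to cover some pixel of the outer strip. Write $u=a_i+h$, and let $\phi_0$ be the direction of $h$. At the point $t$ of the $i$th circle with angle $\phi$,

$$|t-u|^2-1=|h|\,\{|h|-2\cos(\phi-\phi_0)\}.$$

This is at most $Cw$ somewhere on the piece and at least $-Cw$ somewhere on the piece. By continuity its modulus is at most $Cw$ at some point of the piece.

If $|h|>r$, the expression in braces is then $O(L^{-5})$. This confines $\phi$ to two arcs of length $O(L^{-5/2})$, which meet at most four pieces. Since $n(\mathbf x)\le L^2$, some $u$ has $|h|\le r$. □

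By Lemmas 1(iii) and 3(i), $E(\mathbf x)$ is empty whenever $\mathbf x$ is obtained from $\mathbf x^*$ by moving the visible centres by at most $N^{-2}L^{-1}$ and the hidden ones by at most a small constant. Hence with high probability

$$Z_H(\Omega)\ge c^{1+1/H}N^{-4v}L^{-2v}. \tag{4}$$

For $m\ge v$ let $G_m\subseteq U^m$ consist of the orderings $(\mathbf a',\mathbf z)$ of configurations in $G$ for which $\mathbf a'\in B_1\times\dots\times B_v$. By Lemma 3(iii), the $\mu$-integral of a non-negative function over $G\cap\{n(\mathbf x)=m\}$ is at most its Lebesgue integral over $G_m$.

**Lemma 4** *Every $\mathbf x\in G$ has $\sigma(\mathbf x)\ge1-\epsilon$. Every $(\mathbf a',\mathbf z)\in G_m$ has $\rho(\mathbf z)\le1+\epsilon$.*

**Proof:** A disc of radius $c\epsilon$ contains more than $K$ points of the lattice. If $t\in V$ and $|t-u|<1-\epsilon$, Lemma 1(i) with $\mathbf b=\mathbf x^*$ yields such a disc inside $R(u)\cap V$. If $t\in Q$ and $\operatorname{dist}(t,\mathbf z)>1+\epsilon$, Lemma 1(i) with $\mathbf b=\mathbf a$ yields one inside $S^*\setminus S(\mathbf a'\cup\mathbf z)$, by Lemma 1(iii) and because $r=o(\epsilon)$. Both contradict $\#E(\mathbf x)\le K$. □

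## 3 Holes in a union of discs

This section is deterministic. We show that each uncovered pixel of $Q$ is nearly determined by a pair of discs, and that no single disc is indispensable for this.

### 3.1 Motivation

The following heuristic suggests the value $2/3$. A hole of a few pixels can be put in about $N^2$ places, and at the best of them it multiplies the likelihood by about $N^2$. It requires three circles to be positioned with accuracy about $1/N$. Its weight at temperature $H$ is therefore about $N^{2/H-3}$.

To show that nothing does better, we must allow for thin holes, possibly aligned with the lattice. We therefore record the shape of a hole as well as its position.

### 3.2 Definitions

All ellipses are solid and centred at the origin. Two ellipses are *within a factor* $\lambda$ if each is contained in $\lambda$ times the other. Fix a maximal family $\mathcal F$ of ellipses no two of which are within a factor 2. Then every ellipse is within a factor 2 of a member of $\mathcal F$. By linear invariance and compactness, the number of members within a factor $\lambda$ of any given ellipse is bounded in terms of $\lambda$.

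**Definition 1** *A **frame** is a pair $\tau=(t,\mathcal E)\in T\times\mathcal F$ such that the semi-axes $\ell\ge w$ of $\mathcal E$ satisfy $w\ge N^{-3}$ and $\ell^2\le w$, and all lattice vectors in $\mathcal E$ lie on one line.*

Since $\ell\le1$, there are finitely many frames. If $\mathcal E$ contains non-zero lattice vectors, they are integer multiples of a shortest one, denoted by $\zeta$. Write $\mathcal E=M\,B(0,1)$ with $M$ symmetric and positive definite. Put $q_u(t)=|t-u|^2-1$ and, for $t\notin R(u)$,

$$h_u=|M\nabla q_u(t)|=\max_{\xi\in\mathcal E}\nabla q_u(t)\cdot\xi,\qquad e_u=M\nabla q_u(t)/h_u .$$

Partition the unit circle into 1000 equal arcs, and let $\hat e_u$ be the midpoint of the arc containing $e_u$.

**Definition 2** *A centre $u$ is **near** $\tau$ if $0<q_u(t)\le K^2h_u$. It **cuts** $\tau$ if it is near $\tau$ and either $\mathcal E$ contains no non-zero lattice vector, or $t+j\zeta\in R(u)$ for some integer $|j|\le K$. An ordered pair $(u,u')$ **pins** $\tau$ if $u$ cuts $\tau$, $u'$ is near $\tau$, and $|\det(\hat e_u,\hat e_{u'})|\ge1/10$.*

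The *type* of $u$ at $\tau$ records whether $u$ is near $\tau$ and, if so, whether it cuts $\tau$ and the value of $\hat e_u$. There are at most 2001 types, and whether a pair pins $\tau$ depends only on its two types. Replacing $e$ by $\hat e$ changes the determinant by less than $0.007$.

### 3.3 Pinning

**Lemma 5** *Let $\mathbf x\in G$ and $t\in E(\mathbf x)\cap Q$. Then there is a frame $\tau=(t,\mathcal E)$ pinned by three pairs of points of $\mathbf x$, such that no point belongs to all three pairs.*

**Proof:** By Lemma 1(iii) there is $\delta>0$, independent of $t$, with $B(t,2\delta)\subseteq S^*$. For $\lambda>0$ define the convex set

$$\mathcal P_\lambda=\{\xi : q_u(t)+\nabla q_u(t)\cdot\xi+\lambda\ge0\ \text{ for all }u\in\mathbf x\}.$$

Since every $q_u(t)$ is positive,

$$B(0,c\lambda)\subseteq\mathcal P_\lambda\subseteq\mathcal P_{\lambda'}\subseteq(\lambda'/\lambda)\mathcal P_\lambda\qquad(\lambda<\lambda'). \tag{5}$$

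The identity $q_u(t+\xi)=q_u(t)+\nabla q_u(t)\cdot\xi+|\xi|^2$ shows that $t+\xi$ is uncovered whenever $\xi\in\mathcal P_\lambda$ and $|\xi|^2>\lambda$.

*Step 1: choice of scale.* Suppose that $\lambda\le\delta^2$ and that $\mathcal P_\lambda$ contains a point $\xi_0$ of norm $2\sqrt\lambda$. The set

$$\tfrac45\xi_0+\tfrac15\{\mathcal P_\lambda\cap B(0,2\sqrt\lambda)\} \tag{6}$$

lies in $\mathcal P_\lambda$, and its points have norms between $\frac65\sqrt\lambda$ and $2\delta$. Its translate by $t$ is thus an uncovered part of $S^*$ and contains at most $K$ pixels.

For $\lambda=\delta^2$ this is impossible, because by (5) the set (6) contains a disc of fixed radius. Hence $\mathcal P_{\delta^2}\subseteq B(0,2\delta)$. By (5), $\max\{|\xi|:\xi\in\mathcal P_\lambda\}$ is finite and continuous in $\lambda$. From now on let $\lambda$ be the least number in $[N^{-2},\delta^2]$ with $\mathcal P_\lambda\subseteq B(0,2\sqrt\lambda)$.

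*Step 2: the frame.* By John's theorem [8], a planar convex body lies between $\xi_1+\mathcal J$ and $\xi_1+2\mathcal J$ for some point $\xi_1$ and ellipse $\mathcal J$. Take $\mathcal E\in\mathcal F$ within a factor 2 of $\mathcal J/(20K)$. Then

$$\xi_1+10K\mathcal E\subseteq\mathcal P_\lambda\subseteq\xi_1+80K\mathcal E. \tag{7}$$

Thus $\ell\le\sqrt\lambda/K$ and $w\ge c\lambda/K$, which gives $\ell^2\le w$ and $w\ge N^{-3}$.

If $\lambda=N^{-2}$, then $\ell<1/N$ and $\mathcal E$ contains no non-zero lattice vector. Otherwise $\mathcal P_\lambda$ contains a point of norm $2\sqrt\lambda$, by minimality. By (6) and (7), some translate of $2K\mathcal E$ inside $S^*$ contains at most $K$ pixels. Suppose $\mathcal E$ contained independent lattice vectors $\zeta_1,\zeta_2$. Then every translate of $\mathcal E$ would contain a point $t'$ of the lattice, and the concentric translate of $2K\mathcal E$ would contain the $K+1$ points $t'+j\zeta_1$, $0\le j\le K$. This is a contradiction, so $\tau=(t,\mathcal E)$ is a frame.

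*Step 3: sides.* Call $u\in\mathbf x$ a *side* if its constraint defines an edge of the polygon $\mathcal P_\lambda$. As $0\in\mathcal P_\lambda$, (7) gives $\mathcal P_\lambda\subseteq160K\mathcal E$. So a side satisfies $q_u(t)\le160Kh_u$ and is near $\tau$.

The polygon $M^{-1}\mathcal P_\lambda$ lies between concentric discs whose radii have ratio 8, and its inward unit normals are the $e_u$. Following the ray from the common centre in direction $-e$ until it leaves the polygon, we see that

$$\text{for every unit vector }e\text{ some side }u\text{ has }e_u\cdot e\ge1/8. \tag{8}$$

*Step 4: two different points cut $\tau$.* If $\mathcal E$ contains no non-zero lattice vector, take two sides. Otherwise the $K+1$ pixels $t+j\zeta$, $0\le j\le K$, lie in $S^*$, so one of them is covered by some $u\in\mathbf x$. Then $0\ge q_u(t+j\zeta)\ge q_u(t)-Kh_u$, and $u$ cuts $\tau$. The same applies to $-\zeta$. The two discs obtained are different, since a disc is convex and $t$ is uncovered.

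*Step 5: the pairs.* Given $u_0\in\mathbf x$, choose $u\ne u_0$ cutting $\tau$. Applying (8) to the two unit vectors perpendicular to $e_u$ gives two different sides $u'$ with $|\det(e_u,e_{u'})|\ge1/8$. One of them is not $u_0$. So some pinning pair avoids $u_0$. Now take any pinning pair and, for each of its two members, a pinning pair that avoids it. □

**Lemma 6** *A pair $(u,u')\in U^2$ pins at most $L^{23}$ frames.*

**Proof:** For a pinned frame $(t,\mathcal E)$ we have $2w\le h_u,h_{u'}\le C$. Let $b,b'$ be the powers of two with $b\le h_u<2b$ and $b'\le h_{u'}<2b'$. Each has $O(L)$ possible values, and $b,b'\ge w\ge\ell^2$. Put $F=(q_u/b,\,q_{u'}/b')$, so that $F(t)\in(0,2K^2)^2$. The Jacobian of $F$ vanishes exactly on the line through $u$ and $u'$, and $F$ is injective on each side of this line.

Consider $\Phi(\xi)=F(t+M\xi)$. The rows of $\Phi'(0)$ are $(h_u/b)e_u$ and $(h_{u'}/b')e_{u'}$, so $\Phi'(0)$ and its inverse are bounded by absolute constants. The Hessians of the components, $2M^2/b$ and $2M^2/b'$, have norm at most 2. By the inverse function theorem there are absolute constants $c_0,c_1\in(0,1)$ with two properties:

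- on $B(0,c_1)$, both $\Phi'$ and its inverse are bounded by an absolute constant;
- the image of $B(0,c_1)$ contains $B(F(t),2c_0)$.

In particular $t+c_1\mathcal E$ lies on one side of the line.

Group the pinned frames according to $b$, $b'$, the side containing $t$, and the cell containing $F(t)$ in a square grid of mesh $c_0$. There are $O(K^4L^2)$ groups. If $(t,\mathcal E)$ and $(\tilde t,\tilde{\mathcal E})$ are in the same group, injectivity gives $\tilde t\in t+c_1\mathcal E$. Then $F'(\tilde t)M$ and $F'(\tilde t)\tilde M$ are both bounded with bounded inverse, so $\mathcal E$ and $\tilde{\mathcal E}$ are within a bounded factor. Each group therefore involves a bounded number of ellipses.

Finally, consider the frames in one group with a given ellipse $\mathcal E$. Their pixels differ by lattice vectors in $\mathcal E$. So either there is only one, or they all belong to a single progression $t+\mathbb Z\zeta$. In the latter case each lies outside the convex set $R(u)$ and within $K$ steps of it, and there are at most $2K$ such pixels. The total is $O(K^5L^2)=O(L^{22})$. □

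## 4 A fractional moment bound

Throughout this section $\theta\in(2/3,1]$ is fixed. A *box* in $U^m$ is a product of $m$ Borel sets of positive area. We cover $G$ by boxes in each of which the holes can occupy only a few pixels.

**Lemma 7** *Let $\mathcal A\subseteq U^m$ be a box, with $m\le L^2$. There is a countable family of boxes $\mathcal B\subseteq\mathcal A$, with sets $T_{\mathcal B}$ of at most $L^D$ pixels, such that*

$$\sum_{\mathcal B}|\mathcal B|^\theta\le2|\mathcal A|^\theta$$

*and almost every $\mathbf x\in\mathcal A\cap G$ belongs to some $\mathcal B$ with $E(\mathbf x)\cap Q\subseteq T_{\mathcal B}$.*

**Proof:** For a box $\mathcal B$ and a frame $\tau$, let $\pi_{\mathcal B}(\tau)$ be the expected number of ordered pairs $(x_i,x_j)$ pinning $\tau$ when $\mathbf x$ is uniform on $\mathcal B$. By Lemma 6,

$$\sum_\tau\pi_{\mathcal B}(\tau)\le L^{27}. \tag{9}$$

A *witness* for $\tau$ consists of three ordered pairs of indices, with no index in all three, and a type for each index involved, such that these types make all three pairs pin $\tau$. A frame has at most $Cm^6\le L^{13}$ witnesses.

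Imposing the types of a witness defines a product set $\mathcal B'\subseteq\mathcal B$. Let $f_i$ be the fraction of the $i$th factor of $\mathcal B$ that has the prescribed type. By independence, $f_if_j\le\pi_{\mathcal B}(\tau)$ for each of the three pairs. Each index occurs in at most two of them, so

$$\left(|\mathcal B'|/|\mathcal B|\right)^2=\prod_i f_i^2\le\pi_{\mathcal B}(\tau)^3. \tag{10}$$

Define $\eta$ by $\eta^{3\theta/2-1}=L^{-41}$, and call $\tau$ *light* for $\mathcal B$ if $\pi_{\mathcal B}(\tau)\le\eta$. The *children* of $\mathcal B$ are the sets $\mathcal B'$ of positive measure that arise from witnesses for light frames. By (9) and (10),

$$\sum_{\text{children}}|\mathcal B'|^\theta\le L^{13}|\mathcal B|^\theta\sum_{\tau\text{ light}}\pi_{\mathcal B}(\tau)^{3\theta/2}\le L^{13-41+27}|\mathcal B|^\theta\le\tfrac12|\mathcal B|^\theta .$$

Let the family consist of $\mathcal A$ and all its descendants. The required bound follows by summing over generations. Let $T_{\mathcal B}$ consist of the pixels of those frames that are not light for $\mathcal B$. By (9), $\#T_{\mathcal B}\le L^{27}/\eta$.

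Given $\mathbf x\in\mathcal A\cap G$, use Lemma 5 to choose a frame and a witness for each pixel of $E(\mathbf x)\cap Q$. Start at $\mathcal A$. As long as one of the chosen frames is light for the current box, pass to the corresponding $\mathcal B'$, which contains $\mathbf x$. This $\mathcal B'$ is a child unless $\mathbf x$ lies in one of countably many null sets. A frame that has been used satisfies $\pi\ge1$ in all later boxes. So the procedure stops, and at that stage $E(\mathbf x)\cap Q\subseteq T_{\mathcal B}$. □

**Lemma 8** *With high probability, for all $m\ge v$,*

$$I_m:=\int_{G_m}e^{\Lambda(\mathbf x)/\theta}\,d\mathbf x\le N^{-4v}L^{Dm}.$$

**Proof:** Fix $\omega$ as in Lemma 3, and let $m\le L^2$. We first deal with covered background pixels.

By Lemma 4 only centres with $\operatorname{dist}(u,V)\ge1-\epsilon$ occur. Classify them by the set $R(u)\cap V\cap T$, and discard the classes that are null or for which this set has more than $K$ elements. A pixel in such a set enters $S^*$ when moved by $2\epsilon$ towards $u$. It therefore lies within $2\epsilon$ of a true circle, and there are $O(NL^3)$ such pixels. By (2) there are $O(N^2L^6)$ classes. Those that cover some background pixel have total area $O(\epsilon)$, by Lemma 1(iv). Since $\theta>2/3$, Hölder's inequality gives

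$$\sum_{\text{classes }A}|A|^\theta\le|U|^\theta+C(N^2L^6)^{1-\theta}\epsilon^\theta\le C .$$

Apply Lemma 7 to each box $B_1\times\dots\times B_v\times A_{v+1}\times\dots\times A_m$ in which the $A_i$ are classes. The resulting boxes satisfy $\sum|\mathcal B|^\theta\le C^mr^{2v\theta}$.

Enlarge $T_{\mathcal B}$ by adding $T_0$ and the at most $mK$ background pixels covered by its classes. It still has at most $L^D$ elements. An uncovered pixel of $S(\mathbf a)$ lies in $T_0$, and so does a background pixel covered by one of the first $v$ discs. Hence almost every $\mathbf x\in G_m$ lies in a box $\mathcal B$ with $E(\mathbf x)\subseteq T_{\mathcal B}$. By (2), at most $L^{Dm}$ sets $E$ arise in this way for each $\mathcal B$.

None of these objects depends on the noise. As $\theta\le1$,

$$\mathbb E\,I_m^\theta\le\mathbb E\Big(\sum_{\mathcal B}\sum_E|\mathcal B|\,e^{\Lambda_E/\theta}\Big)^\theta\le\sum_{\mathcal B}\sum_E|\mathcal B|^\theta\,\mathbb E\,e^{\Lambda_E}\le N^{-4v\theta}L^{Dm}.$$

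Apply Markov's inequality with an extra factor $L^3$, and sum over $m\le L^2$. □

## 5 Temperatures above 2/3

Here we identify the limit of the modified posterior. In this section constants may also depend on $H$.

### 5.1 Limit theorem

Let $\Pi_H$ be the distribution on $\Omega$ whose $\mu$-density is proportional to

$$p(\mathbf a\cup\mathbf z)^{1/H}\,1\{S(\mathbf a\cup\mathbf z)=S^*\}.$$

It is well defined by (1) and Lemma 1(iii), and it does not involve the noise. Write $\mathbf x^\circ$ for $\mathbf x\setminus(B_1\cup\dots\cup B_v)$ and $\|\cdot\|$ for total variation distance.

**Theorem 9** *In the model of section 1, fix $H>2/3$. Then, in probability as $N\to\infty$,*

$$P_H(\text{each }B_i\text{ contains exactly one point of }\mathbf x)\to1,\qquad\|P_H(\mathbf x^\circ\in\cdot)-\Pi_H\|\to0 .$$

*In particular, the law of $n(\mathbf x)$ under $P_H$ converges to that of $v+n(\mathbf z)$ under $\Pi_H$.*

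**Proof:** Call $\mathbf z$ *marginal* if $|\rho(\mathbf z)-1|\le\epsilon$, or $|\sigma(\mathbf z)-1|\le\epsilon$, or $\big||u-a_i|-2\big|\le\epsilon$ for some $u\in\mathbf z$ and some $i$. By Lemma 15 in the Appendix, the marginal elements of $U^j$ have measure at most $C^j\epsilon$. Call $\mathbf z$ *regular* if it is not marginal and $\rho(\mathbf z)<1<\sigma(\mathbf z)$. Then $\Pi_H(\text{regular})\to1$. Let $\mathcal R$ be the set of configurations $\mathbf a'\cup\mathbf z$ with $\mathbf a'\in B_1\times\dots\times B_v$ and $\mathbf z$ regular.

We first show that $P_H(\mathcal R)\to1$. By Lemma 4, if $(\mathbf a',\mathbf z)\in G_m$ then $\mathbf z$ is regular or marginal. Choose $2/3<\theta<\min(H,1)$. By (1), Hölder's inequality and Lemma 8, with high probability

$$
\begin{aligned}
Z_H(G\setminus\mathcal R)&\le\sum_{m\ge v}Ce^{-cm^2}I_m^{\theta/H}\,(C^mr^{2v}\epsilon)^{1-\theta/H}\\
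&\le N^{-4v}\epsilon^{1-\theta/H}\sum_m e^{-cm^2}L^{Dm}.
\end{aligned}
$$

The last sum is $\exp\{O((\log L)^2)\}=N^{o(1)}$. Together with (3) and (4), this proves the claim.

Next we show that $P_H$ factorizes on $\mathcal R$. Let $\mathbf z$ be regular. It has no point in any $B_i$, because $\operatorname{dist}(a_i,V)=1$ and $r<\epsilon$. So $\mathbf x^\circ=\mathbf z$, and on $\mathcal R$ the measure $\mu$ equals $d\mathbf a'\,\mu(d\mathbf z)$. Since $\mathbf z$ is not marginal and no two true circles are tangent, $p(\mathbf a'\cup\mathbf z)=p(\mathbf a\cup\mathbf z)$.

A pixel at distance less than $\epsilon$ from $V$ is not covered by $\mathbf z$, so its classification depends on $\mathbf a'$ only. Every other pixel is covered. Indeed, if it is not covered by $\mathbf a'$, then by Lemma 1(i) it lies within $Cr<\epsilon$ of $\mathbb R^2\setminus S(\mathbf a)=V\cup Q$. It is then within $\epsilon$ of $Q$, and so within distance 1 of $\mathbf z$.

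Thus $\Lambda(\mathbf a'\cup\mathbf z)$ does not depend on $\mathbf z$. Conditionally on $\mathcal R$, the law of $\mathbf x^\circ$ is therefore exactly $\Pi_H(\cdot\mid\text{regular})$, and the theorem follows. □

### 5.2 Disjoint objects

The restriction on $H$ is caused by overlap.

**Theorem 10** *If the true discs are pairwise disjoint, the conclusion of Theorem 9 holds for every fixed $H>0$. In particular $P_H(n(\mathbf x)=n(\mathbf x^*))\to1$ in probability.*

**Proof:** Now $\mathbf a=\mathbf x^*$ and $\Pi_H$ is concentrated on the empty configuration. In the proof of Lemma 3, take the whole circles as arcs.

By Lemma 4, each point $u$ of a configuration in $G$ is within $\epsilon$ of some $a_i$. If $|u-a_i|>r$, then $R(u)$ contains the whole outer strip in the direction of $u-a_i$, since the strips have width $o(r)$. That strip holds more than $K$ background pixels, which is impossible. So all points lie in the $B_i$, and $E(\mathbf x)\subseteq T_0$.

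By (2), Lemma 3(ii) and Markov's inequality, with high probability $e^{\Lambda(\mathbf x)}\le L^{Cn(\mathbf x)}$ on $G$. Hence

$$Z_H(G\cap\{n(\mathbf x)>v\})\le\sum_{m>v}(Cr^2L^C)^m=O(N^{-4v-3}).$$

Now use (3), (4) and Lemma 3(iii). □

## 6 Temperatures below 2/3

We now show that Theorem 9 is sharp as soon as the scene contains a sufficiently large clump.

**Definition 3** *The scene is **thick** if $S^*$ contains a disc of radius greater than 2.*

Assume this, and take the centre of that disc as the origin.

### 6.1 Construction

Put $s=L^{-4}$ and $\xi_i=(is,0)$. A *run at $\xi_i$* is a set of $2b+1$ consecutive pixels in a horizontal row whose middle pixel lies within $s^3$ of $\xi_i$. The integer $b=O(L)$ is chosen in Lemma 12. The next lemma shows that runs can be left uncovered at a cost of five discs and a factor of about $N^{-3}$ each.

**Lemma 11** *Assume that the scene is thick and that Lemma 3(i) holds. Let $1\le j\le L$, and let $\Gamma_i$ be a run at $\xi_i$ for $i\le j$. The configurations with*

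$$E(\mathbf x)=\Gamma_1\cup\dots\cup\Gamma_j,\qquad n(\mathbf x)\le5j+C$$

*have $\mu$-measure at least $N^{-4v-3j}L^{-Cj}$.*

**Proof:** We use five groups of discs. Those in groups 2 to 5 lie in the interior of $S^*$; for groups 3 to 5 this is because their centres have norm $1+o(1)$. As $U$ is convex, their centres then lie in $U$.

*Group 1.* Take the visible discs, each moved by at most $N^{-2}L^{-1}$. They cover exactly the pixels of $S(\mathbf a)$. They avoid a fixed neighbourhood of the origin, since a visible disc has diameter 2 and meets $\overline V$.

*Group 2.* Each $t\in\overline Q$ with $|t|\ge1/3$ is interior to a unit disc that lies in the interior of $S^*$ and misses the origin. For $|t|\le2$ take the centre $(1+\delta)t/|t|$ with $\delta$ small. For $|t|>2$ take a hidden disc, using Lemma 1(iii). By compactness a fixed finite number of these discs suffices, and each may be moved by a small constant amount.

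It remains to cover the pixels of $B(0,1/3)$ other than the runs. Let $\Sigma$ be the segment from $\xi_1$ to $\xi_j$.

*Group 3.* Take the four centres

$$\xi_1-(1+s/20,0),\qquad\xi_j+(1+s/20,0),\qquad\xi_1\pm(0,1+s/20).$$

These discs stay at distance $s/20$ from $\Sigma$. Suppose $\varrho=\operatorname{dist}(t,\Sigma)$ lies in $[s/4,1/2]$. One of the four centres, written $\xi+(1+s/20)e$ with $e$ a coordinate direction, has $(t-\xi)\cdot e\ge\varrho/\sqrt2$. Since $(js)^2=o(s)$,

$$|t-\xi-e|^2\le1-\sqrt2\,\varrho+(\varrho+js)^2\le1-0.9\varrho .$$

So $t$ is within $1-s/20$ of that centre. These discs therefore cover all such $t$ and miss the runs, even if each is moved by $s^3$.

For the last two groups we use the following formula. Suppose a unit circle crosses the line $Y=0$ at $X=\alpha$ and $X=\alpha'$, with $0<\alpha'-\alpha\le s$, and its centre $u$ is above the line. Then for $|Y|\le s$,

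$$q_u(X,Y)=(X-\alpha)(X-\alpha')-(2+o(1))Y. \tag{11}$$

*Group 4.* For each $i<j$ take the two discs whose circles cross the horizontal axis at $(i+\frac14)s$ and $(i+\frac34)s$. By (11), at each point of $[(i+0.3)s,(i+0.7)s]\times[-s,s]$ one of them has $q\le-cs^2$. On the runs both have $q\ge cs^2$. These discs may also be moved by $s^3$.

*Group 5.* For each $i\le j$ use coordinates $(X,Y)$ centred at the middle pixel of $\Gamma_i$, and take three discs.

- The *right* disc is as in (11), with $b/N<\alpha<(b+1)/N$ and $0.74s<\alpha'<0.75s$.
- The *left* disc is chosen from the mirror image of this family.
- The *lower* disc has centre $(1+d)(\sin\psi,-\cos\psi)$, with $1/(20N)<d<1/(10N)$ and $|\psi|<s^2$.

The map from $(\alpha,\alpha')$ to the centre has Jacobian of order $s$. So each of the three centres ranges over an area of at least $cs^2/N$. For $|Y|\le s$ the lower disc has

$$q_{\rm low}=X^2+O(s^2|X|)+(2+o(1))Y+(2+o(1))d. \tag{12}$$

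By (11) and (12) the three discs miss $\Gamma_i$, where $Y=0$ and $|X|\le b/N$. They also miss the other runs, where $|X|\ge0.99s$ and $|Y|\le2s^3$.

We claim that they cover every other pixel with $|X|\le s/3$ and $|Y|\le s$. By symmetry let $X\ge0$. If $Y=0$, then $\alpha<X<\alpha'$ and the right disc covers the pixel. In general, since $\alpha\alpha'=o(1/N)$,

$$q_{\rm right}\le-0.4\,sX-(2+o(1))Y+o(1/N).$$

This is negative if $Y\ge1/N$. If $Y\le-1/N$ and $q_{\rm right}>0$, then $sX\le(5+o(1))|Y|$. Using $X^2\le sX/3$ and $d\le|Y|/10$ in (12), we get

$$q_{\rm low}\le\left(\tfrac53-2+\tfrac15+o(1)\right)|Y|<0,$$

which proves the claim.

The rectangles in groups 4 and 5 contain all points within $s/4$ of $\Sigma$. Hence $E(\mathbf x)$ is the union of the runs. Multiplying the areas available to the centres and dividing by $n(\mathbf x)!\le L^{Cj}$ gives the bound. □

**Lemma 12** *Assume that the scene is thick, and fix $0<\chi\le1$. One can choose $b=O(L)$ such that, with high probability, for every $i\le L$ there is a run $\Gamma_i$ at $\xi_i$ with $\Lambda_{\Gamma_i}\ge(2-\chi)L$.*

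**Proof:** Choose $b$ with $(2b+1)\kappa=(2-2\chi/3)L+O(1)$. If the pixels of a run $\Gamma$ had density $g_0$, the event

$$(2-\chi)L\le\Lambda_\Gamma\le(2-\chi/3)L$$

would have probability at least $1/2$, by the law of large numbers. Changing measure to the true density $g_1$, its probability is at least $\frac12N^{-2+\chi/3}$. There are $N^{2-o(1)}$ disjoint runs at each $\xi_i$. So the probability of failure for some $i$ is at most $L\exp(-N^{\chi/3-o(1)})$. □

### 6.2 The number of objects

**Theorem 13** *In the model of section 1, suppose that the scene is thick. There are constants $0<c<C<\infty$, depending only on the model, such that the following hold.*

*(i) For every $0<H_0<2/3$, in probability as $N\to\infty$,*

$$\inf_{0<H\le H_0}P_H\big(c(2-3H)\log N\le n(\mathbf x)\le C(2-3H)\log N\big)\to1 .$$

*(ii) With high probability, every MAP solution has between $c\log N$ and $C\log N$ objects.*

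**Proof:** Put $\Delta=2-3H$ and $\Delta_0=2-3H_0$, so that $\Delta_0\le\Delta\le2$. Take $\chi=\Delta_0/2$ and $\theta=2/3+\Delta_0/6$, and work on the events of Lemmas 2, 3, 8 and 12. All estimates below are uniform in $H\le H_0$. Only the required size of $N$ depends on $H_0$.

By (1) and Lemmas 11 and 12, for $1\le j\le L$,

$$
\begin{aligned}
H\log Z_H(\Omega)&\ge(2-\chi)jL-Cj^2-H\{(4v+3j)L+Cj\log L\}\\
&\ge\tfrac12\Delta jL-Cj^2-CL\log L .
\end{aligned}
$$

Taking $j=\lfloor c\Delta L\rfloor$ with $c$ small gives

$$H\log Z_H(\Omega)\ge c_1\Delta^2L^2. \tag{13}$$

For an upper bound write $e^{\Lambda/H}=e^{\Lambda/\theta}e^{(1/H-1/\theta)\Lambda}$. Bound the second factor by Lemma 2 and the integral of the first by Lemma 8. Since $1-H/\theta\le3\Delta/4$, we obtain for $v\le m\le L^2$

$$
\begin{aligned}
H\log Z_H(G\cap\{n(\mathbf x)=m\})&\le C-cm^2+C\Delta mL+Dm\log L\\
&\le C_1\Delta mL-c_2m^2 .
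\end{aligned}
$$

This is at most $c_1\Delta^2L^2/2$ unless

$$c_1\Delta L/(2C_1)\le m\le C_1\Delta L/c_2 .$$

By (3) and (13), the $P_H$-probability that $n(\mathbf x)$ falls outside this range is at most $L^2\exp(-c_1\Delta_0^2L^2/2)+C\exp(-cL^4)$. This proves (i).

For (ii), the same configurations with $\chi=1/2$ and $j=\lfloor cL\rfloor$ show that $\max(\log p+\Lambda)\ge cL^2$. By (1) and Lemma 2, a configuration of $m$ objects has $\log p+\Lambda\le C(m+1)L-cm^2$. A maximizer therefore has $cL\le m\le CL$. □

## 7 Discussion

We end with a concrete scene and a note on the scope of the results.

### 7.1 Example

Take sixteen unit discs centred at the points of $\{\pm0.6,\pm1.8\}^2$. They are in general position and cover $[-2.4,2.4]^2$, so the scene is thick. Twelve discs are visible and four are hidden. Use the Gaussian noise of [12], with means 100 and 150 and standard deviation 50, and the Strauss parameters $\beta=0.0025$ and $\gamma=0.25$.

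As $N\to\infty$, a sample at $H=1$ or at $H=0.7$ finds each of the twelve visible discs once, and the number of further discs is bounded in probability. At $H=0.6$, and at the posterior mode, the number of discs tends to infinity. Reducing the standard deviation to any other positive value, or strengthening the fixed penalties $\beta$ and $\gamma>0$, does not move the threshold.

### 7.2 Concluding remarks

By (3) and (4), at every fixed temperature a sample misclassifies at most $K$ of the order $N^2$ pixels, with high probability. By Lemma 2 the same is true of the MAP solution. The failure below $2/3$ is thus not seen in the fraction of misclassified pixels. It concerns the list of objects, which is the intended output. The results support sampling at $H=1$, as was done in the example of [12], over annealing to zero temperature.

Our statements are asymptotic, and the constants have not been optimized, so they make no prediction for an image of a particular size. They concern equilibrium distributions and modes, not the time a birth-and-death process needs to reach them. We have not determined the behaviour at $H=2/3$ itself, nor the threshold for overlapping scenes that are not thick, where Theorem 9 gives only the upper bound $2/3$.

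## References

[1] Arias-Castro, E., Donoho, D.L. and Huo, X. (2005) Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory* **51**, 2402–2425.

[2] Baddeley, A.J. and Van Lieshout, M.N.M. (1993) Stochastic geometry models in high-level vision. In: Mardia, K.V. and Kanji, G.K. (eds.), *Statistics and Images*, Volume 1, 231–256, Carfax, Abingdon.

[3] Balogh, J., Morris, R. and Samotij, W. (2015) Independent sets in hypergraphs. *Journal of the American Mathematical Society* **28**, 669–709.

[4] Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. *Annals of Statistics* **47**, 39–66.

[5] Derrida, B. (1981) Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* **24**, 2613–2626.

[6] Descombes, X., Minlos, R. and Zhizhina, E. (2009) Object extraction using a stochastic birth-and-death dynamics in continuum. *Journal of Mathematical Imaging and Vision* **33**, 347–359.

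[7] Erdős, P. and Rényi, A. (1970) On a new law of large numbers. *Journal d'Analyse Mathématique* **23**, 103–111.

[8] John, F. (1948) Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant on his 60th Birthday*, 187–204, Interscience, New York.

[9] Kendall, D.G. (1948) On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics* **19**, 1–26.

[10] Korostelev, A.P. and Tsybakov, A.B. (1993) *Minimax theory of image reconstruction.* Lecture Notes in Statistics **82**. New York: Springer-Verlag.

[11] Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Annals of Statistics* **45**, 2190–2217.

[12] Van Lieshout, M.N.M. (1993) Stochastic annealing for nearest-neighbour point processes with application to object recognition. CWI Report BS-R9306. Published in *Advances in Applied Probability* **26** (1994), 281–300.

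[13] Loomis, L.H. and Whitney, H. (1949) An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* **55**, 961–962.

[14] Rue, H. and Syversveen, A.R. (1998) Bayesian object recognition with Baddeley's delta loss. *Advances in Applied Probability* **30**, 64–84.

[15] Saxton, D. and Thomason, A. (2015) Hypergraph containers. *Inventiones Mathematicae* **201**, 925–992.

[16] Stein, E.M. (1993) *Harmonic analysis.* Princeton: Princeton University Press.

[17] Stoica, R.S., Gregori, P. and Mateu, J. (2005) Simulated annealing and object point processes: tools for analysis of spatial patterns. *Stochastic Processes and their Applications* **115**, 1860–1882.

[18] Walker, S. (2004) New approaches to Bayesian consistency. *Annals of Statistics* **32**, 2028–2043.

[19] Yao, Y.-C. (1988) Estimating the number of change-points via Schwarz' criterion. *Statistics and Probability Letters* **6**, 181–189.

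## Appendix

### Pixels in thin strips

The following estimate uses Kendall's Fourier method for randomly shifted lattices [9].

**Lemma 14** *An annular strip adjacent to a visible circle, of width $w=L^7/N^2$ and angle $\phi\ge cL^{-2}$, contains more than $K$ pixels with probability $1-O(L^{-3})$.*

**Proof:** Let $\nu$ be arc length measure on the middle half of the central arc of the strip, and put $\psi=\nu*1_{B(0,w/3)}$. Then $\psi$ is supported in the strip, $0\le\psi\le Cw$, and $\int\psi\ge c\phi w^2$.

The standard decay estimates for circular arcs and discs [16, Chapter VIII] are

$$|\hat\nu(\xi)|\le C|\xi|^{-1/2},\qquad|\hat1_{B(0,w/3)}(\xi)|\le Cw^2(1+w|\xi|)^{-3/2}.$$

As a function of $\omega$, the sum $X=\sum_{t\in T}\psi(t)$ has Fourier coefficients $N^2\hat\psi(Nk)$, $k\in\mathbb Z^2$. So $\mathbb EX\ge cN^2\phi w^2$, and by Parseval's identity

$$\operatorname{Var}X\le CN^4\sum_{k\ne0}\frac{w^4}{N|k|\,(1+wN|k|)^3}\le CN^2w^3 .$$

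By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ except with probability at most $C/(N^2\phi^2w)=O(L^{-3})$. In that case the strip contains at least $cN^2\phi w\ge cL^5>K$ pixels. □

### Marginal configurations

**Lemma 15** *The marginal elements of $U^j$, as defined in the proof of Theorem 9, have Lebesgue measure at most $C^j\epsilon$.*

**Proof:** The empty configuration is not marginal, so let $j\ge1$. The conditions on $\sigma(\mathbf z)$ and on $|u-a_i|$ confine one point of $\mathbf z$ to a set of area $O(\epsilon)$; for $\sigma$ this is Lemma 1(iv).

Suppose $|\rho(\mathbf z)-1|\le\epsilon$, and let $t\in\overline Q$ attain the supremum. Call $u\in\mathbf z$ *active* if $|t-u|=\rho(\mathbf z)$, and call $a_i$ active if $|t-a_i|=1$. Then $t$ lies in the convex hull of the active points. Otherwise a small displacement of $t$ would increase its distance to all of them. By Lemma 1(iii) this would give a point of $Q$ further than $\rho(\mathbf z)$ from $\mathbf z$.

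Hence $t$ lies in the convex hull of two or three active points, all at distance between $1-\epsilon$ and $1+\epsilon$ from $t$. The smallest disc enclosing these points then has radius within $\epsilon$ of 1. By general position they do not all belong to $\mathbf a$.

Fix which points are involved; there are $O(j^3)$ choices. The enclosing radius is a convex function $F$ of the $k\le3$ points taken from $\mathbf z$. Its minimum over $U^k$ is either 0 or half the distance between two visible centres, and so differs from 1.

If the minimum exceeds 1, the set $\{|F-1|\le\epsilon\}$ is empty. Otherwise, contraction towards a minimizer by the factor $1-C\epsilon$ maps $\{F\le1+\epsilon\}$ into $\{F<1-\epsilon\}$. So $\{|F-1|\le\epsilon\}$ has measure $O(\epsilon)$ in $U^k$. Integrating over the remaining points and summing over the choices completes the proof. □
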